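# Tensor factor adjustment costs no more than white noise: a distribution-free theory for image classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tensor factor adjustment removes pervasive noise from an image by projecting out a Tucker subspace. It also removes part of the signal. This paper bounds the resulting loss for every joint distribution of images and labels and for pervasive noise of any strength, assuming randomly oriented loading spaces. The Bayes risk after adjustment is at most the Bayes risk under Gaussian white noise, up to a term that depends only on the signal-to-noise ratio and the ratio of rank to dimension. For $p\times p$ images and ranks $(r,r)$, arbitrarily weak white noise suffices in this comparison if and only if $r/p\to0$. Under squared loss, the comparison holds with exponentially small error for ranks up to a small multiple of $p$. Moreover, the output of any Gaussian-smoothed classifier on the unobserved clean image can be recovered from the adjusted image, with minimax mean squared error of order $r^2/p^2$ when $r\ge2\log p$. The proofs complete the adjusted image with complex entries whose errors cancel inside every holomorphic polynomial.

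**KEYWORDS**
Bayes risk, image classification, randomised smoothing, Segal–Bargmann transform, tensor factor model

## 1 | INTRODUCTION

Images from different classes often share strong patterns that are irrelevant to their labels, such as the bones in a radiograph. Matrix and tensor factor models describe these patterns economically, and their estimation is well studied (Chen et al., 2022; Chen & Fan, 2023). Li et al. (2024) proposed subtracting a fitted Tucker component and training a classifier on the residuals. They proved convergence rates for the loadings and factors when the ranks are fixed. Their simulations suggest much more. With $128\times128$ images and ranks up to 32, a deep network did almost as well after adjustment as it did without pervasive noise.

Accurate loadings do not explain this finding. Even the exact projection deletes $r_1r_2$ linear measurements of the signal, and a label can depend on an image in a very intricate way. Section 4 gives a problem that is robust to white noise, yet loses all its label information when a Tucker subspace of relative dimension $1/p$ is removed.

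Existing guarantees restrict the classification problem. Bing and Wegkamp (2023) and Fan and Gu (2024) work within structured latent factor models. For random projections and subspaces, Bandeira et al. (2014) treat convex classes, Cannings and Samworth (2017) use a sufficient dimension reduction condition, and Fawzi et al. (2016) bound the curvature of the decision boundary. Cai et al. (2016) recover a missing block of an approximately low-rank matrix. Closest in spirit are the Gaussian approximations of Reeves (2017) and Kipnis and Reeves (2021) for random compression. Those schemes are invariant under all rotations of the ambient space. A Tucker subspace is randomised only by rotations of rows and columns, and the part that it removes is a low-rank matrix.

In this paper, we show that adjustment is nevertheless no more harmful than weak white noise. The only condition on the signal is a bound on its average squared pixel value. We find the exact range of ranks in which this holds for square images with equal ranks. We also construct a map that transfers any classifier to adjusted images at the minimax rate, without knowledge of the image distribution.

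Several ingredients are borrowed. Cancelling Gaussian error with imaginary noise is due to Stefanski (1989), and Stefanski et al. (2005) used residuals for this purpose when the variance is unknown. We also use the triangular decomposition of Bartlett (1933), the isometry of Bargmann (1961), and a completion of complex martingales to Gaussians related to that in Klartag (2017). The new steps are Propositions 1 and 2 in Appendix B. The first replaces an erasure by noise on a slightly larger block. The second spreads this noise over the image. Both control polynomials of all degrees at once.

### 1.1 | Notations and definitions

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $s_{\min}$ for the least singular value. The projection onto the column space of $A$ is $P_A$. The transpose $\mathsf T$ never conjugates. The letters $c,C$ denote positive absolute constants that may change between occurrences. For $z\in\mathbb C$, let $[z]$ be the point of $[0,1]$ nearest to $z$.

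**Gaussian arrays:** $W$ denotes a real standard Gaussian array, independent of everything else. A centred complex Gaussian vector is *circular* if multiplication by $e^{i\varphi}$ preserves its law. We write $\zeta$ for an independent circular Gaussian vector with $E\zeta\zeta^*=I$.

**Smoothing:** The $\sigma$-smoothing of a measurable $f:\mathbb R^d\to[0,1]$ is $F(x)=Ef(x+\sigma W)$. The Gaussian convolution formula extends $F$ to an entire function on $\mathbb C^d$.

## 2 | TENSOR FACTOR MODEL AND COMPLEX COMPLETION

### 2.1 | Model setup

Following Li et al. (2024), an observation with label $Y\in\{0,1\}$ is
$$\mathcal X=\mathcal G\times_1U_1\times_2\cdots\times_DU_D+\mathcal S\in\mathbb R^{p_1\times\cdots\times p_D}.$$
We normalise $U_d\in\mathbb R^{p_d\times r_d}$ to have orthonormal columns. The specific component $\mathcal S$ includes any measurement noise. The core $\mathcal G$ may have any size and may depend on all the other variables.

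**Assumption 1.** The column spaces of $U_1,\dots,U_D$ are independent and uniformly distributed, and the loadings are independent of $(\mathcal S,Y)$.

Some assumption of this kind is necessary, since otherwise the label could be a function of the removed coordinates alone.

Put $N=\prod_dp_d$, $\rho=\prod_d(r_d/p_d)$, $m=\prod_{d\ge2}r_d$ and $V=\bigotimes_{d\ge2}U_d$. Let $X$ and $S$ be the mode-1 matricisations. The adjusted observation is
$$\hat S=X-P_{U_1}XP_V=S-P_{U_1}SP_V .$$
We use the true loadings until Section 3.

Let $R_{\rm adj}$ be the Bayes misclassification probability based on $\hat S$, given the loadings. Let $R_\sigma$ be the one based on $S+\sigma W$. Let $Q_{\rm adj}$ and $Q_\sigma$ be the corresponding minimal mean squared errors for predicting $Y$.

### 2.2 | Completion of a block

We first define a *complex regression*. Suppose that $J=T\beta+E$, where $T$ is $\nu\times a$ with full column rank and $2a\le\nu$. Suppose that the rows of $E$ are i.i.d. $N(0,\Sigma_E)$ and independent of $T$. Choose $\tilde T$, as a function of $T$, with $\tilde T^{\mathsf T}T=0$ and $\tilde T^{\mathsf T}\tilde T=T^{\mathsf T}T$. Set
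$$\hat\beta=(T^{\mathsf T}T)^{-1}(T+i\tilde T)^{\mathsf T}J. \tag{1}$$
Given $T$, the error $\hat\beta-\beta$ is circular Gaussian with covariance $2(T^{\mathsf T}T)^{-1}\otimes\Sigma_E$.

Now let $k=24h$ with $r_1,m\le h$. Consider an unknown $x\in\mathbb R^{k\times m}$. Its first $h$ rows $x_1$ are arbitrary, and its remaining rows $x_2$ satisfy $\|x_2\|\le b$ for a known $b$. We observe a uniformly random $r_1$-dimensional subspace of $\mathbb R^k$ and the projection of $x$ onto its orthogonal complement. After rescaling to $b=1$, we estimate $x$ as follows.

1. Draw a uniform $20h$-dimensional subspace of the complement. Draw $M\in\mathbb R^{20h\times k}$ from the standard Gaussian law conditioned on having this row space. Unconditionally $M$ is standard Gaussian, and $Mx$ is known. Split its rows into five batches of size $4h$, and write each batch as $(M_1,M_2)$, where $M_1$ has $h$ columns.

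2. In batch one, regress $M_1x_1+M_2x_2$ on $M_1$ by (1) to obtain $\hat x_1$.

3. Multiply each other batch by $3h$ orthonormal rows that annihilate $M_1$ and depend only on $M_1$. This gives a standard Gaussian matrix $M'$ together with $M'x_2$. Add fresh standard Gaussian noise to $M'x_2$ and call the result $T$. Its rows are $N(0,\Sigma)$, where $\Sigma=I+x_2^{\mathsf T}x_2$. Write
$$\Sigma=L\Delta L^{\mathsf T},\qquad L=(I-B)^{-1},\qquad \Phi=x_2\Sigma^{-1},$$
with $\Delta$ diagonal and $B$ strictly lower triangular. Then $x_2=\Phi L\Delta L^{\mathsf T}$.

4. In batches two and three, regress each column of $T$ on the preceding columns by (1). This gives estimates $\hat B_1,\hat B_2$ of $B$. Put $\hat L_a=(I-\hat B_a)^{-1}$.

5. In batch four, regress $M'$ on $T$ by (1) to obtain $\hat\Phi^{\mathsf T}$.

6. In batch five, compute the ordinary residual mean square of column $j$ of $T$ on the preceding columns. Multiply it by an independent variable $\eta$ from Lemma 3, with $\nu=3h-j+1$, to obtain $\hat\Delta_{jj}$.

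The estimate $\hat x$ has blocks $\hat x_1$ and $\hat x_2=\hat\Phi\hat L_1\hat\Delta\hat L_2^{\mathsf T}$.

### 2.3 | Transfer of a classifier

Fix a measurable $f:\mathbb R^N\to[0,1]$ with $\sigma$-smoothing $F$. Fix tuning parameters $k=24h\le p_1/16$ and $b,\tau>0$.

Draw a uniform $k$-dimensional subspace containing the columns of $U_1$. Draw $A\in\mathbb R^{p_1\times k}$ from the law with i.i.d. $N(0,1/p_1)$ entries, conditioned on having this column space. Unconditionally $A$ is Gaussian and independent of $V$. Given $(A,V)$, the span of $U_1$ is uniform within that of $A$.

Let $O$ be an orthonormal basis of the span of $A$ whose first $h$ columns are leading left singular vectors of
$$P_A\hat S(I-P_V)=P_AS(I-P_V).$$
We choose $O$ by a fixed rule applied to $A$ and this matrix. Put $x=O^{\mathsf T}SV$ and $S_0=S-OxV^{\mathsf T}$. The adjusted image determines $S_0$. It also determines the projection of $x$ away from the span of $O^{\mathsf T}U_1$. Hence Section 2.2 provides an estimate $\hat x$.

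If $s_{\min}(A)<1/2$, set $\hat g=0$. Otherwise define, for $z\in\mathbb R^{k\times m}$,
$$\psi(z)=E_{K,W'}\Big[F\big(S_0+O(z+K)V^{\mathsf T}+2i\sqrt\tau\,AW'V^{\mathsf T}\big)\Big].$$
The brackets denote clipping to $[0,1]$. The matrix $W'$ is standard Gaussian, and $K$ independently has i.i.d. $N\{0,\tau(4O^{\mathsf T}AA^{\mathsf T}O-I)\}$ columns. With $\Psi$ the $\sqrt\tau$-smoothing of $\psi$, the transferred score is
$$\hat g=[\Psi(\hat x)]. \tag{2}$$
It uses only $f$, $\hat S$, the loadings and auxiliary randomness.

### 2.4 | Theoretical results

Assumption 1 holds throughout, and all proofs are in the appendices. For $s,\sigma>0$, put $\Lambda=1+s^2/\sigma^2$. When $D=2$, put $p=\min(p_1,p_2)$ and $r=\max(r_1,r_2)$.

**Theorem 1** (Bayes risk after adjustment). *Let $D=2$. Let $(S,Y)$ have any distribution, and put $\delta=\Pr(\|S\|_F^2>s^2N)$.*

*(a) For all dimensions and ranks,*
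$$ER_{\rm adj}\le R_\sigma+\delta+C\exp\Big\{-c\Big(\frac{p}{\Lambda^2r}\Big)^{1/9}\Big\}.$$

*(b) If $r\le cp/\Lambda^2$, then*
$$EQ_{\rm adj}\le Q_\sigma+\delta+Ce^{-cp/\Lambda^2},\qquad ER_{\rm adj}\le2R_\sigma+2\delta+Ce^{-cp/\Lambda^2}.$$

Theorem 1 requires no margin, smoothness, sparsity or low-rank condition. Part (b) shows that classes which are separable under white noise remain separable after removing pervasive noise of proportional rank. Its first inequality is an approximate, energy-constrained form of the less-noisy order between channels (Makur & Polyanskiy, 2018).

**Theorem 2** (Recovery of every smoothed classifier). *Let $D=2$.*

*(a) Suppose that $\Lambda^2(r+\log N)\le cp$. There is a tuning of (2), independent of $f$ and $S$, such that for every $f$,*
$$\sup_{\|S\|_F^2\le s^2N}E\{\hat g-F(S)\}^2\le C\Lambda^2\rho\Big(1+\frac{\log N}{r}\Big).$$

*(b) There is an $f$ such that, for all ranks, every estimator $g$ based on $\hat S$ and the loadings satisfies*
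$$\sup_{\|S\|_F^2\le s^2N}E\{g-F(S)\}^2\ge\frac{1-e^{-s^2/(2\sigma^2)}}{8e}\,\rho-e^{-N/7}.$$

Take square images with equal ranks and fix $s/\sigma$. The minimax error, in the worst case over $f$, is then of exact order $r^2/p^2$ throughout $2\log p\le r\le p$. For ranks too large for part (a), the trivial bound of one already has this order.

Call adjustment *harmless* along a sequence of dimensions and ranks if, for all fixed $s,\sigma>0$,
$$\limsup\ \sup\,(ER_{\rm adj}-R_\sigma)\le0 .$$
The supremum runs over all laws of $(S,Y)$ with $\|S\|_F^2\le s^2N$ almost surely.

**Theorem 3** (Rank threshold).

*(a) For $p\times p$ images with ranks $(r,r)$ and $p\to\infty$, adjustment is harmless if and only if $r/p\to0$.*

*(b) For tensors of any order, adjustment is harmless if $(\prod_dr_d)^3=o(\max_dp_d)$.*

Part (b) covers fixed ranks, the regime analysed by Li et al. (2024), and needs only one dimension to diverge.

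## 3 | FACTOR ADJUSTMENT FOR IMAGE CLASSIFICATION

Theorem 1 bounds the limiting risk of any consistent classifier trained on adjusted images. Theorem 2 gives a second procedure, which needs no retraining when the loadings change.

**Training phase**

1. Train any classifier $f$ on clean images with added white noise of variance $\sigma^2$.
2. Form its smoothing $F$, as in randomised smoothing (Cohen et al., 2019).

**Testing phase**

1. Adjust the test image and compute $\hat g$ by (2).
2. Predict the label 1 with probability $\hat g$.

The Bayes risk bound also tolerates estimated loadings.

**Corollary 1** (Estimated loadings). *Let $\tilde S$ be the residual formed with any estimated loadings. Suppose that $(S,Y)$ is independent of the true and estimated loadings jointly. Then Theorem 1(a) holds for the Bayes risk based on $\tilde S$, given both sets of loadings, with the additional term $E\min(1,\|\tilde S-\hat S\|_F/\sigma)$.*

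## 4 | TWO EXAMPLES

Both examples have $p_1=p_2=p$.

### 4.1 | The plain residual cannot replace the completion

Let $r_1=r_2=r$ with $r^2/p\to\infty$, and fix $s,\sigma$. Take $S=s\sqrt p\,I$ and
$$f(z)=1\{\|z-S\|_F^2>\sigma^2N+s^2r^2/2\}.$$
Then $\|\hat S-S\|_F^2=s^2p\|U_1^{\mathsf T}U_2\|_F^2=\{1+o_P(1)\}s^2r^2$, whereas $\|W\|_F^2=N+O_P(p)$. Hence $F(S)\to0$, but $F(\hat S)\to1$ in probability. Applying $F$ directly to the residual therefore fails beyond rank $\sqrt p$, while (2) succeeds for every rank $o(p)$.

### 4.2 | Adjustment can destroy all label information

Let $r_1+r_2>p$. Take $S=s\sqrt p\,H$ with $H$ a Haar orthogonal matrix, and let $Y=1\{\det H=1\}$.

If $\sigma\le s/3$ and $\|W\|<3\sqrt p$, adding $\sigma W$ preserves the sign of the determinant. Thus $R_\sigma\le e^{-p/2}$.

The spans of $U_1$ and $HU_2$ share a unit vector $u$, which we choose as a function of those two spans. Let $H'=(I-2uu^{\mathsf T})H$. The reflection preserves the span of $HU_2$, so $H'$ and $H$ have the same law given this span and the loadings. Their determinants have opposite signs. Their difference $2u(H^{\mathsf T}u)^{\mathsf T}$ is removed by adjustment. Therefore $R_{\rm adj}=1/2$.

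This happens even for $(r_1,r_2)=(1,p)$, where $\rho=1/p$. The condition on $r/p$ in Theorem 1 thus cannot be replaced by a condition on $\rho$.

## 5 | CONCLUSION AND DISCUSSION

For randomly oriented loadings, tensor factor adjustment of rank $o(p)$ preserves whatever label information survives weak white noise. This range of ranks is exact, and every smoothed classifier can be transferred at the optimal rate for $r\ge2\log p$.

The results have four limitations. The constants are not optimised, so they do not certify a particular setting such as $p=128$ and $r=32$. We do not claim that the dependence on $s/\sigma$ or the exponent $1/9$ is sharp. The completion $\hat x$ needs only linear algebra and sampling, but evaluating a general smoothed classifier at a complex point may take exponential time. Finally, the exact rank threshold for $D\ge3$ remains open.

## APPENDIX A | TECHNICAL LEMMAS

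We use three standard facts.

**(F1)** For $n\ge a$, the singular values of an $n\times a$ standard Gaussian matrix lie between $\sqrt n-\sqrt a-t$ and $\sqrt n+\sqrt a+t$. Each bound fails with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001).

**(F2)** Expand a $\sigma$-smoothing at a real point as $F(x+z)=\sum_jF_j(z)$, with $F_j$ homogeneous of degree $j$. Then $E|F_j(\sigma\zeta)|^2=\|f_j\|_2^2$, where $f_j$ is the $j$th Hermite component of $f(x+\sigma W)$ (Bargmann, 1961). Distinct degrees are orthogonal under the law of $\zeta$. A symmetric tensor $T$ of order $j$ satisfies $E|\langle T,\zeta^{\otimes j}\rangle|^2=j!\|T\|_F^2$.

**(F3)** For $1<a\le2$, we have $\|f_j\|_2\le(a-1)^{-j/2}\|f(x+\sigma W)\|_a$ (Nelson, 1973).

All polynomials below are holomorphic. Call a complex random vector $Z$ **$v$-neutral on an event $\mathcal E$** if every polynomial $P$ satisfies
$$E\{P(Z)1_{\mathcal E}\}=P(0)\Pr(\mathcal E),\qquad E\{|P(Z)|^21_{\mathcal E}\}\le E|P(\sqrt v\zeta)|^2 .$$
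We omit $\mathcal E$ when it is the whole space.

**Lemma 1.** *Let $Z_1,\dots,Z_n$ be adapted to a filtration $(\mathcal F_j)$. Suppose that, given $\mathcal F_{j-1}$, the vector $Z_j$ is circular Gaussian with covariance $\Gamma_j$. Set*
$$Z=\sum_jZ_j1\{\Gamma_1+\dots+\Gamma_j\preceq vI\}.$$
*Then $Z$ is $v$-neutral conditionally on $\mathcal F_0$.*

*Proof.* Append a conditionally circular Gaussian increment $Z'$ whose covariance is $vI$ minus the sum of the retained covariances. The indicators are predictable and the total covariance is $vI$. Successive conditioning in the characteristic function shows that $Z+Z'$ has the law of $\sqrt v\zeta$ given $\mathcal F_0$. Circularity gives $P(Z)=E\{P(Z+Z')\mid\mathcal F_n\}$. Take expectations and apply Jensen's inequality. ∎

In particular, a circular Gaussian vector with covariance at most $vI$ is $v$-neutral. It follows that a complex linear map of norm $a$ takes $v$-neutral vectors to $a^2v$-neutral vectors, on the same event.

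Two further rules follow by replacing variables with Gaussians one at a time. A vector of independent $v$-neutral coordinates is $v$-neutral. If $Z$ is $v$-neutral and $Z'$ is $v'$-neutral given $Z$, then $Z+Z'$ is $(v+v')$-neutral.

**Lemma 2.** *Let $F$ be the $\sigma$-smoothing of $f:\mathbb R^d\to[0,1]$. Let $Z$ be $\varepsilon^2\sigma^2$-neutral on $\mathcal E$, with $\varepsilon\le1/5$. For real $x$, put $g=[F(x+Z)]$. Then, for every $y\in[0,1]$,*
$$E(y-g)^2\le E\{y-f(x+\sigma W)\}^2+\Pr(\mathcal E^c),$$
$$|Eg-F(x)|\le Ce^{-c/\varepsilon}+\Pr(\mathcal E^c).$$

*Proof.* For the first bound, apply neutrality to the Taylor polynomials of $y-F(x+\cdot)$. Then use (F2), Fatou's lemma and $|y-[z]|\le|y-z|$.

For the second, put $\mu=F(x)$. We may assume $0<\mu<1$, since otherwise $F$ is constant. The Taylor series converges in $L^2$ on $\mathcal E$, so $E\{F(x+Z)1_{\mathcal E}\}=\mu\Pr(\mathcal E)$. It remains to bound the effect of clipping.

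Let $q=\lfloor1/(5\varepsilon)\rfloor$. By (F2) and $(jq)!\le q^{jq}(j!)^q$,
$$E|F_j(\zeta)|^{2q}\le q^{jq}\{E|F_j(\zeta)|^2\}^q.$$
Apply neutrality to $F_j^q$, and then (F3) with $a=2q/(2q-1)$. This gives
$$\|F_j(Z)1_{\mathcal E}\|_{2q}\le(\varepsilon\sqrt q)^j\|f_j\|_2\le(\sqrt2\,\varepsilon q)^j\mu^{1-1/(2q)} .$$
Summing over $j\ge1$ yields $E\{|F(x+Z)-\mu|^{2q}1_{\mathcal E}\}\le4^{-q}\mu^{2q-1}$.

Every complex $z$ satisfies $(-\operatorname{Re}z)_+\le|z-\mu|^{2q}/\mu^{2q-1}$. Hence clipping at zero changes the expectation on $\mathcal E$ by at most $4^{-q}$. The same argument for $1-f$ handles clipping at one. ∎

**Lemma 3.** *Let $\gamma\sim\chi^2_\nu/\nu$. There are a complex variable $\eta$ independent of $\gamma$, and a $(C/\nu)$-neutral variable $\xi$ with $|\xi|\le4$, such that $\Pr(\gamma\eta\ne1+\xi)\le Ce^{-c\nu}$.*

*Proof.* We may assume that $\nu$ is large. Put $a=\nu/2$, so that $E\gamma^j=(a)_j/a^j$, where $(a)_j$ is the rising factorial. Define
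$$m_j=\sum_{l=0}^j\binom jl(-1)^{j-l}\frac{a^l}{(a)_l}=(-1)^j\frac{j!}{(a)_j}L_j^{(a-1)}(a).$$
The three-term recurrence for the Laguerre polynomials $L_j^{(a-1)}$ gives
$$m_0=1,\qquad m_1=0,\qquad(a+j)m_{j+1}=-j(2m_j+m_{j-1}).$$
Since $j/(a+j)\le\min(j/a,\tfrac12\sqrt{j/a})$, induction shows that $|m_j|\le(9j/a)^{j/2}$.

Choose $j\ge1$ with probability $2^{-j}$. Then draw $\varphi$ with density $\{1+\operatorname{sign}(m_j)\cos j\varphi\}/(2\pi)$, and set
$$\eta=1+(2^{j+1}|m_j|)^{1/j}e^{i\varphi}.$$
Only the $j$th mixture component contributes to $E(\eta-1)^j$, and its contribution is $m_j$. Thus $E\eta^j=a^j/(a)_j$. Consequently $\xi_0=\gamma\eta-1$ satisfies $E\xi_0^j=0$ for all $j\ge1$.

The $j$th radius is at most $12\sqrt{j/a}$. Together with the usual chi-squared moment bounds, this gives $\|\xi_0\|_l\le C\sqrt{l/\nu}$ for $1\le l\le\nu$.

Fix $l=\lfloor c\nu\rfloor\ge1$ with $E|\xi_0|^l\le4^{-l}$, and put $u_j=E(\xi_0^j1\{|\xi_0|\le1\})$. Because $E\xi_0^j=0$, we have $|u_j|\le4^{-l}$ for $1\le j\le l$. Also $|u_j|\le1$ for all $j$.

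Restrict the law of $\xi_0$ to the unit disc and multiply it by $1-2^{-l}$. The missing mass $w$ lies in $[2^{-l},2^{1-l}]$. Place this mass on the circle $\{4e^{i\varphi}\}$, with density
$$w-2(1-2^{-l})\sum_{j\ge1}4^{-j}\operatorname{Re}(u_je^{-ij\varphi})$$
relative to $d\varphi/(2\pi)$. The density is nonnegative because $2\sum_j4^{-j}|u_j|\le\frac43\,4^{-l}$. Let $\xi$ have the resulting law. It can be coupled to equal $\xi_0$ with probability at least $1-w$.

The circle cancels the moments of the restricted law, so $E\xi^j=0$ for all $j\ge1$. The moment bounds on $\xi_0$ and the bound on $w$ give $\Pr(|\xi|>t)\le Ce^{-c\nu t^2}$. Hence $E|\xi|^{2j}\le(C/\nu)^jj!$. For $P(z)=\sum_jc_jz^j$, Cauchy–Schwarz now gives
$$E|P(\xi)|^2\le|c_0|^2+\sum_{j\ge1}2^j|c_j|^2E|\xi|^{2j}\le E|P(\sqrt{2C/\nu}\,\zeta)|^2.\qquad∎$$

## APPENDIX B | COMPLETION AND SPREADING

**Proposition 1** (Completion). *In Section 2.2, suppose that $k\ge C\max(r_1,m)$. Then $\hat x-x$ equals a $(Cb^2/k)$-neutral matrix with probability at least $1-Ce^{-ck}$.*

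*Proof.* Take $b=1$. Then $I\preceq\Sigma\preceq2I$, so $1\le\Delta_{jj}\le2$ and $\|L\|^2\le2$. Also $\|\Phi\|\le1$.

Each regression satisfies the hypotheses of (1).

- In batch one, the error covariance is $x_2^{\mathsf T}x_2\preceq I$.
- In batches two and three, column $j$ has coefficients given by row $j$ of $B$, and error variance $\Delta_{jj}$.
- In batch four, joint normality gives $M'=T\Phi^{\mathsf T}+E$, where $E$ is independent of $T$ and has row covariance $(I+x_2x_2^{\mathsf T})^{-1}\preceq I$.

By (F1), all designs have $s_{\min}^2\ge h/4$ with probability at least $1-Ce^{-ch}$.

Consider batch two or three, and reveal the columns of $T$ in order. Given the earlier columns, row $j$ of $\hat B-B$ is circular Gaussian. Its covariance is at most $(16/h)I$ when those columns have $s_{\min}^2\ge h/4$. Replace the row by zero when this predictable condition fails, and call the resulting matrix $E'$.

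For complex unit vectors $u,v$, the variable $\operatorname{Re}(u^*E'v)$ is sub-Gaussian with variance proxy $C/h$. A union bound over two $1/4$-nets gives $\Pr(\|E'\|>1/3)\le9^{4m}e^{-ch}$. Therefore, with probability at least $1-Ce^{-ch}$, we have $\|\hat B-B\|\le1/3$ and hence $\|\hat L\|\le3$.

Next,
$$\hat L-L=L(\hat B-B)\hat L.$$
Row $j$ of $(\hat B-B)\hat L$ uses only the first $j-1$ rows of $\hat L$. These are determined by the earlier columns of $T$. Thus $(\hat B-B)\hat L$ is a sum of conditionally circular Gaussian increments, each supported on a different row. On the events above, their covariances sum to at most $(C/h)I$.

In batch five, the residual mean squares are independent, with laws $\Delta_{jj}\chi^2_\nu/\nu$ for $\nu=3h-j+1$. By Lemma 3, outside an event of probability $Ce^{-ch}$ we may replace $\hat\Delta$ by $\tilde\Delta=\operatorname{diag}\{\Delta_{jj}(1+\xi_j)\}$. The $\xi_j$ are independent and $(C/h)$-neutral, and $\|\tilde\Delta\|\le10$. After this replacement,
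$$\begin{aligned}\hat x_2-x_2={}&\Phi L(\tilde\Delta-\Delta)L^{\mathsf T}+\Phi(\hat L_1-L)\tilde\Delta L^{\mathsf T}\\&+\Phi\hat L_1\tilde\Delta(\hat L_2-L)^{\mathsf T}+(\hat\Phi-\Phi)\hat L_1\tilde\Delta\hat L_2^{\mathsf T}.\end{aligned}$$

The first term is the image of $(\xi_j)$ under a deterministic linear map of bounded norm. It is therefore $(C/h)$-neutral.

Condition on $(\xi_j)$. Reveal batches two and three column by column, and then batches four and one, each design before its response. The other three terms, together with $\hat x_1-x_1$, form a sum of conditionally circular Gaussian increments. Their covariances sum to at most $(C/h)I$ with probability at least $1-Ce^{-ch}$. On that event the sum equals its stopped version, which is conditionally $(C/h)$-neutral by Lemma 1. Adding the first term completes the proof. ∎

**Proposition 2** (Spreading). *Let $k$ be even and $m\le k\le n$. Let $A\in\mathbb R^{n\times k}$ have i.i.d. $N(0,1/n)$ entries. Let $\Omega=W+iW'$, where $W,W'$ are standard Gaussian $k\times m$ matrices and $A,W,W'$ are independent. Then $A\Omega$ is $86\sqrt{k/n}$-neutral on an event $\mathcal E$ with $\Pr(\mathcal E^c)\le Ce^{-ck}$. This event is invariant under $\Omega\mapsto e^{i\varphi}\Omega$.*

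*Proof.* Split the columns of $A$ into halves $A_1,A_2$ and the rows of $\Omega$ into halves $\Omega_1,\Omega_2$. Put
$$\Gamma=(A_1+iA_2)/\sqrt2,\qquad\Omega_\pm=(\Omega_1\mp i\Omega_2)/\sqrt2 .$$
These three matrices are independent and circular Gaussian, and
$$A\Omega=\Gamma\Omega_++\bar\Gamma\Omega_- .$$
Let $\mathcal E=\{\|\Gamma\|\le5,\ \|\Omega_+\|\le6\sqrt k,\ \|\Omega_-\|\le6\sqrt k\}$. Its probability is controlled by (F1). Phase invariance gives the first neutrality condition.

For a polynomial $P$ and $t>0$, define
$$\phi(t)=E\{|P(t\Gamma\Omega_++t^{-1}\bar\Gamma\Omega_-)|^21_{\mathcal E}\}.$$
Rotating the phases of $\Omega_+$ and $\Omega_-$ separately shows that different bidegrees in $(\Omega_+,\Omega_-)$ are orthogonal on $\mathcal E$. Hence $\phi(t)=\sum_{l\in\mathbb Z}c_lt^{2l}$ with $c_l\ge0$. The symmetry $(\Gamma,\Omega_+,\Omega_-)\mapsto(\bar\Gamma,\Omega_-,\Omega_+)$ gives $\phi(t)=\phi(1/t)$. Therefore
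$$\phi(1)\le\tfrac12\{\phi(t)+\phi(1/t)\}=\phi(t).$$

To bound $\phi(t)$, first drop the restriction on $\Omega_-$. Given $(\Gamma,\Omega_+)$ with $\|\Gamma\|\le5$, the term $t^{-1}\bar\Gamma\Omega_-$ is circular Gaussian with covariance at most $50t^{-2}I$. By Lemma 1, replacing it with an independent $\sqrt{50}\,t^{-1}\zeta$ can only increase the expectation.

Now drop the restriction on $\Gamma$. Given $\Omega_+$ with $\|\Omega_+\|\le6\sqrt k$, the term $t\Gamma\Omega_+$ is circular Gaussian with covariance at most $36t^2(k/n)I$. Apply Lemma 1 again. The total variance is $50t^{-2}+36t^2k/n$, and we take $t^2=\sqrt{n/k}$. ∎

**Proposition 3** (The transferred score). *Fix $S$, for any order $D$, and let $C\max(r_1,m)\le k\le p_1/16$. Suppose that*
$$\varepsilon_1^2=\frac{Cb^2}{k\tau}\le\frac1{25},\qquad\varepsilon_2^2=\frac{344\,\tau}{\sigma^2}\sqrt{\frac k{p_1}}\le\frac1{25}.$$
*Put $\omega=Ce^{-ck}+\Pr(\|x_2\|>b)$. Then, for every $y\in[0,1]$,*
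$$E(y-\hat g)^2\le E\{y-f(S+\sigma W)\}^2+\omega, \tag{3}$$
$$|E\hat g-F(S)|\le Ce^{-c/\varepsilon_1}+Ce^{-c/\varepsilon_2}+\omega, \tag{4}$$
$$E\{\hat g-F(S)\}^2\le C\Big(\frac\tau{\sigma^2}+\frac{\tau^2}{\sigma^4}\Big)\frac{km}N+\omega. \tag{5}$$

*Proof.* Put $Z=2\sqrt\tau A\Omega$ and $g^\sharp=[F(S+ZV^{\mathsf T})]$.

Condition on $(A,V)$ with $s_{\min}(A)\ge1/2$ and $\|x_2\|\le b$. The first condition fails with probability at most $e^{-k/2}$, by (F1). The matrix $O(\sqrt\tau W+K)$ has the same conditional law as $2\sqrt\tau AW$. Hence $\Psi(x)=E(g^\sharp\mid A,V)$. Jensen's inequality also gives
$$E_W\{y-\psi(x+\sqrt\tau W)\}^2\le E\{(y-g^\sharp)^2\mid A,V\}.$$
Apply Proposition 1 and Lemma 2 to $\psi$, and average over $(A,V)$. We obtain
$$E(y-\hat g)^2\le E(y-g^\sharp)^2+\omega,\qquad|E\hat g-Eg^\sharp|\le Ce^{-c/\varepsilon_1}+\omega. \tag{6}$$
Given $V$, Proposition 2 shows that $ZV^{\mathsf T}$ is $\varepsilon_2^2\sigma^2$-neutral on $\mathcal E$. Lemma 2 and (6) prove (3) and (4), after enlarging the constant in $\omega$.

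For (5), expand $F$ at $S$ and put $a_j(V)=E_\zeta|F_j(\sigma\zeta V^{\mathsf T})|^2$. Given $V$, the variables $F_j(ZV^{\mathsf T})1_{\mathcal E}$ are orthogonal, by phase invariance. The entries of $Z$ are uncorrelated with variance $8\tau k/p_1$. Using this for $j=1$ and neutrality for $j\ge2$ gives
$$E\big(\{g^\sharp-F(S)\}^21_{\mathcal E}\mid V\big)\le\Big(\frac{8\tau k}{\sigma^2p_1}+\varepsilon_2^4\Big)\sum_{j\ge1}a_j(V).$$

Let $T_j$ be the real symmetric coefficient tensor of $F_j$, and let $\Pi$ be the projection $z\mapsto zP_V$ on $\mathbb R^N$. Then
$$a_j(V)=\sigma^{2j}j!\langle T_j,\Pi^{\otimes j}T_j\rangle\le\sigma^{2j}j!\langle T_j,(\Pi\otimes I^{\otimes(j-1)})T_j\rangle.$$
Assumption 1 gives $E\Pi=(mp_1/N)I$. By (F2), it follows that $E\sum_{j\ge1}a_j(V)\le mp_1/N$. Now use (6) with $y=F(S)$. ∎

The next lemma is the reason why no bound on the singular values of an image is needed.

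**Lemma 4.** *Let $D=2$, $r\le k\le p/72$ and $\|S\|_F^2\le s^2N$. Then $\Pr(\|x_2\|^2>Cs^2k)\le Ce^{-ck}$.*

*Proof.* Each of the following bounds holds with probability at least $1-Ce^{-ck}$.

By (F1) and Gaussian concentration, $s_{\min}(A)\ge1/2$ and $\|A^{\mathsf T}S\|_F\le2\sqrt{k/p_1}\,\|S\|_F$. Hence $\|P_AS\|_F^2\le16s^2kp_2$.

The row space of $P_AS$ has dimension at most $k$ and is independent of $V$. Represent the span of $V$ by a Gaussian matrix and apply (F1). Every vector $w$ in that row space then satisfies $\|V^{\mathsf T}w\|^2\le(36k/p_2)\|w\|^2$. Since $36k/p_2\le1/2$, this implies
$$\|V^{\mathsf T}w\|^2\le(72k/p_2)\|(I-P_V)w\|^2.$$

Take $w=S^{\mathsf T}z$, where $z$ is a unit vector spanned by the last $k-h$ columns of $O$. The choice of $O$ gives $\|(I-P_V)w\|^2\le\|P_AS\|_F^2/h\le Cs^2p_2$. Thus $\|z^{\mathsf T}SV\|^2\le Cs^2k$ for all such $z$. ∎

## APPENDIX C | PROOFS OF THE MAIN RESULTS

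For $D=2$, take $b^2=C\Lambda\sigma^2k$ and $\tau=\kappa\Lambda\sigma^2$. When $\|S\|_F^2\le s^2N$, Lemma 4 gives $\omega\le Ce^{-ck}$. Moreover,
$$\varepsilon_1^2=C/\kappa,\qquad\varepsilon_2^2\le344\,\kappa\Lambda\sqrt{k/p}.$$
Values of $k$ below are rounded up to multiples of 24.

**Proof of Theorem 1.** (a) Put $u=p/(\Lambda^2r)$. We may assume that $u$ exceeds a large constant. Take $k=ru^{1/9}$ and $\kappa=u^{2/9}$. The hypotheses of Proposition 3 and Lemma 4 hold, and $\varepsilon_1,\varepsilon_2\le Cu^{-1/9}$.

Let $f$ be a Bayes classifier for $S+\sigma W$. Then
$$R_\sigma=E\{(1-Y)F(S)+Y(1-F(S))\}.$$
The rule that predicts 1 with probability $\hat g$ has the same risk formula, with $\hat g$ in place of $F(S)$. Its risk is at least $ER_{\rm adj}$. Apply (4) conditionally on $(S,Y)$ when $\|S\|_F^2\le s^2N$, and bound the loss by one otherwise.

(b) Take $\kappa$ a large constant, and then $k=c_0p/\Lambda^2$ with $c_0$ small. Apply (3) conditionally on $(S,Y)$, with $y=Y$ and $f(z)=E(Y\mid S+\sigma W=z)$. This proves the first inequality. The second follows because $Q\le R\le2Q$ in every binary problem. ∎

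**Proof of Theorem 2.** (a) Transpose if necessary so that $r_2\le r_1$. Take $\kappa$ a large constant and $k=C(r+\log N)$, so that $\omega\le1/N$. Then apply (5).

(b) Take $f(z)=\{1+\sin(z_{11}/\sigma)\}/2$, so that $F(S)=\{1+e^{-1/2}\sin(S_{11}/\sigma)\}/2$. Give $S$ i.i.d. $N(0,s^2/2)$ entries. This prior violates $\|S\|_F^2\le s^2N$ with probability at most $e^{-N/7}$.

Put $q=(P_{U_1})_{11}(P_{U_2})_{11}\in[0,1]$ and $w=s^2/(2\sigma^2)$. Note that $Eq=\rho$. Given $\hat S$ and the loadings, $S_{11}/\sigma$ is $N(\mu,wq)$, where $\mu$ is centred Gaussian given the loadings. The conditional variance of its sine is
$$\tfrac12(1-e^{-wq})(1+e^{-wq}\cos2\mu).$$
The cosine has positive mean given the loadings, and $1-e^{-wq}\ge q(1-e^{-w})$. The Bayes error for $F(S)$ is therefore at least $\rho(1-e^{-w})/(8e)$. Estimators may be clipped to $[0,1]$, so values of $S$ outside the ball contribute at most $e^{-N/7}$. ∎

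**Proof of Theorem 3.** (a) Sufficiency follows from Theorem 1(a). For necessity, use the Gaussian prior above with $Y=1\{S_{11}>0\}$. Then
$$R_\sigma=\frac1\pi\arctan\frac{\sqrt2\sigma}{s},\qquad R_{\rm adj}=\frac1\pi\arcsin\sqrt q .$$
The two factors of $q$ are independent, and each has second moment $r(r+2)/\{p(p+2)\}$. Thus $Eq^2\le9\rho^2$. Hölder's inequality gives
$$E\sqrt q\ge(Eq)^{3/2}(Eq^2)^{-1/2}\ge\frac r{3p}.$$
Conditioning the prior on $\|S\|_F^2\le s^2N$ changes each risk by at most $e^{-N/7}$. If $r/p\ge\alpha>0$ along a subsequence, take $\sigma=s\alpha/10$. Then $ER_{\rm adj}-R_\sigma\ge\alpha/(6\pi)-o(1)$ along that subsequence.

(b) Relabel the modes so that $p_1$ is largest. Put $w=\{p_1/(r_1m)^3\}^{1/10}\to\infty$. Take
$$k=wr_1m,\qquad b^2=ws^2km,\qquad\tau=w^2s^2m.$$
Since $E\|x\|_F^2\le s^2km$, Markov's inequality gives $\omega\to0$. Also $\varepsilon_1^2=C/w$ and $\varepsilon_2^2\le C\Lambda w^{-5/2}$. Apply (4) as in the proof of Theorem 1(a). ∎

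**Proof of Corollary 1.** Put $S'=S+\sigma W/\sqrt2$. Then $\|S'\|_F\le(s+\sigma)\sqrt N$ outside an event of probability $\delta+e^{-N/7}$. Apply Theorem 1(a) to $S'$ with noise level $\sigma/\sqrt2$. The benchmark is again $R_\sigma$, and $\Lambda$ grows by a factor of at most five. The term $e^{-N/7}$ is absorbed into the exponential term.

Now add $\sigma W/\sqrt2$ to $\tilde S$, remove the true Tucker subspace, and apply the Bayes rule for the adjusted $S'$. Conditionally on everything except $W$, this input and the adjusted $S'$ are Gaussian with the same covariance. Their total variation distance is at most $\min(1,\|\tilde S-\hat S\|_F/\sigma)$. This bounds the difference in risk. ∎
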